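# Large Covariance Matrix Estimation as Gaussian Denoising: A Dimension-Free Reduction and Its Optimality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structured covariance estimation and Gaussian matrix denoising have separate theories, because sampling noise is dependent, non-Gaussian, and shaped by the unknown matrix. We show that the first problem reduces to the second in every dimension. Given $n$ samples from $\mathcal N(0,\Sigma)$, a polynomial-time algorithm returns $\Sigma$ plus white Gaussian noise of known level $\sigma$, up to total variation error $\varepsilon$. It needs only $n\gtrsim\log(1/\varepsilon)$ and no structural assumption. The noise level is $\sigma\asymp\|\Sigma\|(1+r_{\rm e}/n)/\sqrt n$, where $r_{\rm e}$ is the effective rank. We prove that no reduction with polynomially small error, efficient or not, improves on this level. In particular, the parametric level $\|\Sigma\|/\sqrt n$ is attainable with vanishing error if and only if $n\gtrsim r_{\rm e}$. The estimator is a sample covariance matrix with random matrix weights whose law does not depend on the data, followed by a Gaussian correction. Its analysis rests on a zero-free region for a Bessel function of matrix argument. As applications, we turn approximate factor models with factors of any strength into noisy robust PCA instances, and we treat up to $n^2$ prescribed entries of a matrix with large effective rank.**

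***Index Terms*—Covariance matrix estimation, factor models, effective rank, robust PCA, comparison of experiments, Wishart matrices.**

## I. Introduction

Many estimators of a large covariance matrix $\Sigma\in\mathbb R^{d\times d}$ treat the sample covariance matrix (SCM) as a noisy copy of $\Sigma$ and denoise it. Examples are thresholding [2], POET [3], convex low-rank plus sparse decomposition [4], and the POETRY estimator of Zou and Zhao [1]. Similar algorithms are used for matrices observed in independent Gaussian noise, where a finer theory is available; see, e.g., [5]. That theory relies on independence, so it does not carry over to the SCM.

Zou and Zhao draw attention to this separation. They argue that results on robust principal component analysis (PCA) cannot be applied directly to factor models [1, Sec. II-B]. They also argue that, when $n\ll d$, the required sample size should be governed by the effective rank $r_{\rm e}=\operatorname{tr}\Sigma/\|\Sigma\|$ [1, Sec. IV-D]. Together these points raise a question that concerns all estimators at once. Can one convert $n$ samples into an observation of $\Sigma$ with independent Gaussian errors, when $n$ exceeds the effective rank but is far below the dimension?

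To our knowledge, every earlier conversion of the full matrix at the parametric noise level needs at least $d$ samples. The SCM itself is close to Gaussian in total variation only when $n\gg d^3$ [6], [7]. The closest result, by Bresler and Harbuzova [8], treats a single sparse spike with $n\gg d$. Dimension-free results give norm bounds [9] or normal approximations for particular statistics [10].

We answer the question affirmatively, with three main results.

1. Any family of linear functionals of $\Sigma$ can be observed in white Gaussian noise, up to a total variation error that can be exponentially small in $n$. The noise level is a constant multiple of a moment of the largest estimated standard error (Theorem 4).
2. For the whole matrix, this level is of order $\|\Sigma\|(1+r_{\rm e}/n)/\sqrt n$. It does not depend on $d$, and it can be chosen from the data (Theorem 5).
3. This level is optimal both for $n\ge r_{\rm e}$ and for $n<r_{\rm e}$ (Theorem 6).

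Consequently, every estimator, test, or confidence set for Gaussian denoising yields one for covariance estimation, with the same guarantee at this noise level.

Section II formulates the problem, and Section III describes the algorithm. Section IV states the main results, Section V gives applications, and Section VI concludes. Proofs are in the Appendix.

*Notation.* $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices with the trace inner product. $\mathcal V\subset\mathbb S^n$ is the traceless subspace, and $\Pi$ is the projection onto it. We write $\operatorname{sym}(A)=(A+A^\top)/2$. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$ denote the Euclidean or operator norm, the Frobenius norm, and the nuclear norm. $W=\operatorname{sym}(G)$, where $G$ has i.i.d. $\mathcal N(0,1)$ entries, is a standard Gaussian element of $\mathbb S^d$. Total variation distance is $d_{\rm TV}$. The letters $C$ and $c$ denote universal positive constants, which are fixed when they carry a numerical subscript.

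## II. Covariance Matrix Estimation and Gaussian Denoising

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ have i.i.d. $\mathcal N(0,\Sigma)$ columns, and let $S=XX^\top/n$. We seek a randomized map, which does not depend on $\Sigma$, that sends $X$ to a matrix whose law is close to that of
$$\Sigma+\sigma W. \tag{1}$$
More generally, given a linear map $\mathcal A:\mathbb S^d\to\mathbb R^m$, we seek an output whose law is close to $\mathcal N(\mathcal A(\Sigma),\sigma^2I)$. This is a comparison of experiments in the sense of Le Cam [11], with a limit on running time.

### A. Existing Reductions

*1) Direct Method:* One may output $S$. For $\Sigma=I$, the law of $\sqrt{n/2}\,(S-I)$ approaches that of $W$ exactly when $n\gg d^3$ [6], [7]. Subsets of entries are studied in [12]. For general $\Sigma$, the covariance of $S$ is unknown. For $n<d$, the matrix $S$ is singular, so its distance from (1) equals one.

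*2) Randomized Methods:* Bresler and Harbuzova [8] consider $\Sigma=I+\theta uu^\top$ with a $k$-sparse vector $u$. On a polynomial scale, they reach the natural signal-to-noise ratio $\theta\sqrt n$ when $n\gg d^2$. They also reach it at the computational threshold when $n\gg d$ and $k\le\sqrt d$. The latter reduction orthogonalizes $d$ vectors in $\mathbb R^n$, which is impossible for $n<d$. Reductions in the opposite direction appear in [13].

### B. Comparison with Robust PCA

In the approximate factor model, $\Sigma=L+\Psi$ with $L$ of low rank and $\Psi$ sparse. Model (1) is then a noisy robust PCA problem. Adding an independent antisymmetric Gaussian matrix makes all $d^2$ noise entries independent.

Most differences listed in [1, Sec. II-B], such as symmetry and positive semidefiniteness, are constraints on the parameter or the estimate. The difference in the statistical experiment is the noise, and it is the one we remove.

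## III. The Proposed Estimator and Algorithm

### A. Proposed Estimator

Define the linear map $\mathcal T_X:\mathcal V\to\mathbb R^m$ by
$$\mathcal T_X(M)=n^{-3/2}\mathcal A(XMX^\top).$$
A Gaussian moment calculation gives
$$\mathbb E\,\mathcal T_X\mathcal T_X^*=\frac{(n-1)(n+2)}{2n^2}\operatorname{Cov}(\mathcal A(S)).$$
Thus $\|\mathcal T_X\|$ is, up to a constant, the largest estimated standard error of $\mathcal A(S)$ over unit directions.

Our estimator is
$$y=\mathcal A(S)+\gamma\,\mathcal T_X(N)+\left(\sigma^2I-\gamma^2\mathcal T_X\mathcal T_X^*\right)^{1/2}g. \tag{2}$$
Here $\gamma\ge1$ is a universal constant, $g\sim\mathcal N(0,I_m)$, and $N\in\mathcal V$ is a random weight matrix. The variables $X$, $N$, and $g$ are independent. With $\tau=\gamma n^{-3/2}$, the first two terms equal $\mathcal A(X(I/n+\tau N)X^\top)$.

If $N$ were standard Gaussian, (2) would merely add white noise to $\mathcal A(S)$. We instead make $N$ slightly less variable than a Gaussian, in such a way that the deficit cancels the sampling error.

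To define its law, let $\mathsf D_{ab}$ denote differentiation on $\mathbb S^n$ along $\operatorname{sym}(e_ae_b^\top)$. We regard $\mathsf D$ as a matrix of operators, so that $(\mathsf D^2)_{bc}=\sum_a\mathsf D_{ba}\mathsf D_{ac}$ and $\operatorname{tr}\mathsf D=\sum_a\mathsf D_{aa}$. Put $p_j(T)=\operatorname{tr}T^j$. A *trace polynomial of degree $k$* is a linear combination of products $\prod_ip_{\lambda_i}$ over partitions $\lambda$ of $k$.

Set $B_0=1$. For $1\le k\le n/2$, let $B_k$ be the trace polynomial of degree $k$ that solves
$$\mathsf D^2B_k=0,\qquad(\operatorname{tr}\mathsf D)B_k=B_{k-1}. \tag{3}$$
Lemma 10 shows that it exists and is unique. Define $F_k$ by the formal identity $\log\sum_kz^kB_k=\sum_{k\ge1}z^kF_k$. For example, on $\mathcal V$ we have $F_1=0$ and $F_2=-p_2/(n(n-1)(n+2))$. The weight matrix has the density
$$\nu(N)\propto\exp\Big(-\tfrac12\|N\|_{\rm F}^2+\sum_{k=1}^KF_k(N/\tau)\Big)\quad\text{on }\ \mathcal B=\{N\in\mathcal V:\|N\|\le10\sqrt n\}. \tag{4}$$

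Several ingredients have precedents. The $B_k$ are Taylor terms of Herz's Bessel function of matrix argument [14], whose scalar case is Finney's unbiased estimator of the exponential of a variance [15]. Approximating a signed kernel by a Markov kernel is the approach to scalar reductions in [16]. Completing a known covariance to a multiple of the identity is a standard device; see [17]. Our contribution is to show that one nonnegative weight law works for every $d$, $\mathcal A$, and $\Sigma$.

### B. Proposed Algorithm

**Algorithm 1: Gaussianization of the SCM**

**Input:** $X$, $\mathcal A$, $\sigma>0$, $\varepsilon$.

1. Set $K=\lceil\log_2(C_2n^5/\varepsilon)\rceil$ and compute $F_1,\dots,F_K$.
2. Draw $N$ from (4), within total variation $\varepsilon/4$.
3. If $\gamma\|\mathcal T_X\|<\sigma$, compute $y$ by (2). Otherwise set $y=\mathcal A(S)$.

**Output:** $y$.

We count real arithmetic operations and allow Gaussian sampling and spectral decompositions. Steps 1 and 2 do not use the data. They take $\operatorname{poly}(n/\varepsilon)$ operations, since (4) turns out to be log-concave. When $\mathcal A$ is the identity, the range of $\mathcal T_X$ consists of matrices supported on the column space of $X$. Step 3 then costs $O(nd^2)+\operatorname{poly}(n)$, so its dependence on $d$ is that of forming the SCM.

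## IV. Main Theory

### A. Preliminaries

**Assumption 1.** *The columns of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma\succeq0$ is nonzero.*

**Assumption 2.** *$0<\varepsilon\le1/2$ and $n\ge C_1\log(2/\varepsilon)$.*

The matrix $\Sigma$ may be singular, and no relation between $n$ and $d$ is assumed.

**Definition 3.** The effective rank of $\Sigma$ is $r_{\rm e}=\operatorname{tr}\Sigma/\|\Sigma\|$. For $\mu>0$ and an integer $1\le R\le d$, let
$$\mathcal C(\mu,R)=\{\Sigma\succeq0:\ \|\Sigma\|\le\mu,\ \operatorname{tr}\Sigma\le R\mu\}.$$
Let $\sigma_\star(n,\mu,R,\varepsilon)$ be the infimum of those $\sigma$ for which some randomized map $X\mapsto Y\in\mathbb S^d$ satisfies $d_{\rm TV}(Y,\Sigma+\sigma W)\le\varepsilon$ for all $\Sigma\in\mathcal C(\mu,R)$. No limit is placed on running time.

### B. Theoretical Analysis

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $p=\log_2(4/\varepsilon)$. If*
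$$\sigma\ge4\gamma\left(\mathbb E\|\mathcal T_X\|^p\right)^{1/p}, \tag{5}$$
*then the output of Algorithm 1 satisfies*
$$d_{\rm TV}\big(y,\ \mathcal N(\mathcal A(\Sigma),\sigma^2I_m)\big)\le\varepsilon.$$
*The running time is polynomial in $n$, $d$, $m$, and $1/\varepsilon$.*

Neither the number of variables nor the number of functionals enters the error. They matter only through the standard error in (5).

### C. Noise Level in Terms of the Effective Rank

We now take $\mathcal A$ to be the identity on $\mathbb S^d$ and denote the output by $Y$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and put*
$$\sigma_0=\frac{\|\Sigma\|}{\sqrt n}\Big(1+\frac{r_{\rm e}}n\Big).$$

*(i) If $\sigma\ge C_3\sigma_0$, then $d_{\rm TV}(Y,\Sigma+\sigma W)\le\varepsilon$.*

*(ii) Let $S'$ be the SCM of $n$ further samples, and run Algorithm 1 with $\hat\sigma=4C_3\|S'\|/\sqrt n$. Then $\hat\sigma\le C\sigma_0$ with probability at least $1-\varepsilon$. Moreover, $(\hat\sigma,(Y-\Sigma)/\hat\sigma)$ is within total variation $2\varepsilon$ of $(\hat\sigma,W)$, where $W$ is independent of $\hat\sigma$.*

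Part (ii) gives a Gaussian pivot for the entire matrix and needs no information about $\Sigma$.

### D. Optimality of the Noise Level

**Theorem 6.** *Let $0<\varepsilon\le1/10$.*

*(i) For all $n$ and $R$,*
$$\sigma_\star\ge\frac{c\mu}{\sqrt n}\min\Big\{\sqrt{1+R/n},\ \varepsilon^{-1/2}\Big\}.$$

*(ii) If also $\varepsilon\le R^{-C_4}$, then $\sigma_\star\ge c\mu(1+R/n)/\sqrt n$.*

Under Assumption 2 and the hypotheses of (ii), Theorems 5 and 6 give
$$\sigma_\star\asymp\frac{\mu}{\sqrt n}\Big(1+\frac Rn\Big).$$
Part (i) shows that the level $O(\mu/\sqrt n)$ requires $n\gtrsim R$, however slowly the error tends to zero.

## V. Applications

A randomized map cannot increase total variation. Hence any probability statement about a procedure applied to (1) holds, up to $\varepsilon$, for the same procedure applied to $Y$. For example, if $\Sigma=I+\theta uu^\top$ with $\|u\|=1$ and $|\theta|\le1$, Theorem 5 gives signal-to-noise ratio $c|\theta|\sqrt n$ whenever $n\ge d$. This removes the restrictions on sparsity and signal strength in [8]. We give two applications to the models of [1].

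### A. Approximate Factor Models

Strong factors make $\|\Sigma\|$ large. Their effect can be removed by shrinking the leading principal components, in the spirit of POET [3].

**Corollary 7.** *Suppose Assumptions 1 and 2 hold with $\Sigma=L+\Psi$, where $L,\Psi\succeq0$ and $\operatorname{rank}L\le r\le n/16$. Let $\psi>0$ be a known bound with $\psi\ge\|\Psi\|+\operatorname{tr}\Psi/n$. From $2n$ samples one can compute in polynomial time an invertible $H\in\mathbb S^d$ and a matrix $Y$ with the following properties.*

*(i) $H\Sigma H=L'+\Psi$, where $\operatorname{rank}L'\le3r$.*

*(ii) The pair $(H,Y)$ is within total variation $2\varepsilon$ of $(H,\ L'+\Psi+\sigma W)$, where $\sigma=C\psi/\sqrt n$ and $W$ is independent of $H$.*

The result is a noisy robust PCA instance with the original sparse component. Its noise level does not depend on the strength of the factors. One can take $\psi\asymp\|\Psi\|$ once $n$ exceeds the effective rank of $\Psi$.

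### B. Banded and Block Patterns

When $r_{\rm e}\gg n$, the parametric level is unattainable for the whole matrix. Up to a logarithm, it remains attainable for large sets of entries.

**Corollary 8.** *Suppose Assumptions 1 and 2 hold. Let $\Omega$ be a fixed set of $m$ pairs $i\le j$ in which each index belongs to at most $b$ pairs, and let $\mathcal A(\Sigma)=(\Sigma_{ij})_{(i,j)\in\Omega}$. The conclusion of Theorem 4 holds whenever*
$$\sigma\ge C\log\Big(\frac{nd}\varepsilon\Big)\frac{\|\Sigma\|}{\sqrt n}\Big(1+\sqrt{\frac bn}+\frac{\sqrt m}n\Big).$$

For bands or diagonal blocks of width $b$, which model correlated sensor noise in [1], it suffices that $n\gtrsim\sqrt{db}$. The entries of $\Sigma$ outside $\Omega$ need not vanish.

## VI. Conclusions

We have reduced Gaussian covariance estimation to Gaussian matrix denoising in arbitrary dimension and determined the optimal noise level up to constants. The threshold for the parametric level is the effective rank.

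The result has limits. It assumes Gaussian samples, and the constant $\gamma$ from our proof is too large for practical use. The reduction is one-sided, and must be on $\mathcal C(\mu,R)$, since two arbitrarily close rank-one covariances can give mutually singular sample laws. A transferred bound therefore need not be minimax for the covariance problem. The sharp constant, and the order of $\sigma_\star$ for fixed $\varepsilon$ when $R\gg n$, remain open.

## Appendix

In Sections A–C, $\ell=\lfloor n/2\rfloor$ and $n\ge36$. Assumption 2 ensures the latter.

### A. Auxiliary Lemmata

**Lemma 9** (Known facts).

*(a) ([18], [19]) If $X$ has $n$ i.i.d. $\mathcal N(0,\Sigma)$ columns, then $\|X\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|}(\sqrt n+t)$ with probability at least $1-e^{-t^2/2}$. With the same probability, the $r$-th singular value of a standard Gaussian $r\times n$ matrix is at least $\sqrt n-\sqrt r-t$.*

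*(b) ([20]) If a density on a convex set is proportional to $e^{-V}$ with $\nabla^2V\succeq I/2$, then every 1-Lipschitz function $h$ satisfies $\mathbb P(|h-\mathbb Eh|>t)\le2e^{-t^2/4}$.*

*(c) ([21, Sec. 9.8]) Let $g_l$ be i.i.d. standard Gaussians, and let $\|\cdot\|_{S_p}$ be the Schatten norm with $p\ge2$. Then $(\mathbb E\|\sum_lg_lA_l\|_{S_p}^p)^{1/p}$ is at most $C\sqrt p$ times the larger of the $S_p$ norms of the horizontal and vertical concatenations of the $A_l$.*

*(d) ([22]) Consider a log-concave density on a convex body that lies between two known concentric balls. Given an evaluation oracle, up to normalization, it can be sampled within total variation $\varepsilon$. The time is polynomial in the dimension, the ratio of the radii, the oscillation of the log-density, and $1/\varepsilon$.*

We also need a chain rule. Let $h$ be smooth on $\mathbb S^n$ and let $\Xi$ be symmetric. Put $T=X^\top\Xi X$ and $w=X^\top\Xi u$. Replacing $X$ by $X+sue_a^\top$ changes $T$ to
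$$T_a(s)=T+2s\operatorname{sym}(we_a^\top)+s^2(u^\top\Xi u)e_ae_a^\top.$$
Therefore
$$\frac12\sum_{a=1}^n\frac{d^2}{ds^2}h(T_a(s))\Big|_{s=0}=(u^\top\Xi u)(\operatorname{tr}\mathsf D)h(T)+2w^\top\mathsf D^2h(T)\,w. \tag{6}$$

Let $O$ be uniform on $\{O\in\mathbb R^{\ell\times n}:OO^\top=I\}$, and define
$$f(Z)=\mathbb E\exp\operatorname{tr}(ZO^\top),\qquad Z\in\mathbb C^{\ell\times n}.$$
This function is entire and even. Let $f_k$ be its homogeneous part of degree $2k$. With $\partial_{ia}=\partial/\partial Z_{ia}$, the constraint $OO^\top=I$ gives
$$\sum_a\partial_{ia}\partial_{ja}f=\delta_{ij}f. \tag{7}$$

**Lemma 10.** *For $1\le k\le\ell$, system (3) has a unique solution. It satisfies $B_k(Z^\top Z/2)=f_k(Z)$ and can be computed in $2^{O(k)}$ operations.*

*Proof:* The polynomial $f_k$ is invariant under left and right orthogonal multiplication. By the singular value decomposition, it is a symmetric polynomial of degree $k$ in the $\ell$ eigenvalues of $ZZ^\top/2$. The first $\ell$ power sums of these eigenvalues are algebraically independent. Hence $f_k(Z)=B_k(Z^\top Z/2)$ for a unique trace polynomial $B_k$. We check that it solves (3).

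With $p_0=n$, direct differentiation gives
$$\mathsf Dp_j=jT^{j-1},\qquad\sum_a\mathsf D_{ba}(T^j)_{ac}=\frac12\Big(jT^{j-1}+\sum_{i=0}^{j-1}p_iT^{j-1-i}\Big)_{bc}.$$
Thus there are trace polynomials $\alpha$ and $\alpha_j$, of degree less than $k$, such that
$$(\operatorname{tr}\mathsf D)B_k-B_{k-1}=\alpha,\qquad\mathsf D^2B_k=\sum_{j=0}^{k-2}\alpha_jT^j.$$

Let $Z$ be real, and let $u$ be a unit eigenvector of $ZZ^\top/2$ with eigenvalue $t$. Equations (7) and (6), with $\Xi=I/2$, give
$$\alpha+2\sum_{j=0}^{k-2}\alpha_jt^{j+1}=0$$
at $T=Z^\top Z/2$. For generic $Z$, this polynomial in $t$ has $\ell$ distinct roots and degree less than $\ell$. Its coefficients therefore vanish. By algebraic independence, $\alpha$ and all $\alpha_j$ are zero as polynomials in the $p_i$. Hence (3) holds on all of $\mathbb S^n$.

For uniqueness, let $P$ be the difference of two solutions, and put $h(Z)=P(Z^\top Z/2)$. By (6), $\sum_a\partial_{ia}\partial_{ja}h=0$ for all $i,j$. The heat equation gives $\mathbb Eh(Z)=h(0)=0$ whenever $Z$ has i.i.d. centered Gaussian columns. Since $h$ is a function of the complete statistic $ZZ^\top$, it vanishes. Thus $P=0$.

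Finally, the conditions $\alpha=\alpha_j=0$ form a linear system of size $2^{O(k)}$ in the coefficients of $B_k$. ∎

The next lemma is the main analytic step. The unitary analogue of $f$ is the Brézin–Gross–Witten integral, whose complex asymptotics are studied by Novak [23]. Our proof is a maximum principle in the spirit of Jack's lemma [24].

**Lemma 11.** *On a neighborhood of $\{A\in\mathbb C^{\ell\times\ell}:\|A\|\le n/6\}$, we have $f([A,0])=e^{\Lambda(A)}$, where $\Lambda$ is holomorphic, $\Lambda(0)=0$, and $|\Lambda|\le n^2$.*

*Proof:* Let $E_{ij}=\sum_aZ_{ia}\partial_{ja}$ and $\mathcal E=\sum_iE_{ii}$. Right invariance gives, for all $a,b$,
$$\sum_jZ_{jb}\partial_{ja}f=\sum_jZ_{ja}\partial_{jb}f.$$
Apply $\sum_iZ_{ia}\partial_{ib}$ and sum over $a,b$. The left side becomes $\sum_{i,j}E_{ij}E_{ji}f+(n-\ell)\mathcal Ef$. By (7), the right side becomes $\mathcal Ef+\operatorname{tr}(ZZ^\top)f$. With $\omega=n-\ell-1$, we obtain
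$$\sum_{i,j}E_{ij}E_{ji}f+\omega\mathcal Ef=\operatorname{tr}(ZZ^\top)f. \tag{8}$$
The operators $E_{ij}$ are tangent to the subspace $Z=[A,0]$, so (8) restricts to it.

For complex matrices $H$ and $J$, define
$$\mathcal L_Hh(A)=\frac d{ds}h(e^{sH}A)\Big|_{0},\qquad\mathcal R_Jh(A)=\frac d{ds}h(Ae^{sJ})\Big|_0.$$
Every $\mathcal L_H$ commutes with every $\mathcal R_J$, and $\mathcal E=\mathcal L_I=\mathcal R_I$. Also $\sum_{i,j}E_{ij}E_{ji}=\sum_H\mathcal L_H^2$, where $H$ runs over an orthonormal basis of the Hermitian matrices.

Let $\rho_*$ be the radius of the largest open operator-norm ball about zero on which $f([A,0])\ne0$. On this ball $\Lambda=\log f$ is defined and even, and (8) reads
$$\sum_H\big(\mathcal L_H^2\Lambda+(\mathcal L_H\Lambda)^2\big)+\omega\mathcal E\Lambda=\operatorname{tr}(AA^\top). \tag{9}$$
For $0<\rho<\rho_*$, put
$$\kappa=\kappa(\rho)=\max_{\|A\|\le\rho,\ \|J\|_*\le1}|\mathcal R_J\Lambda(A)|=\max_{\|A\|\le\rho}\|\nabla\Lambda(A)^\top A\|.$$
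Apply the maximum modulus principle to the diagonal factor of a singular value decomposition. It shows that the maximum is attained at some $A_0$ equal to $\rho$ times a unitary matrix. Choose a maximizing $J$ with phase such that $h=\mathcal R_J\Lambda$ has $h(A_0)=\kappa$.

Applying $\mathcal R_J$ to (9) gives, at $A_0$,
$$\sum_H\mathcal L_H^2h+2\mathcal L_\Gamma h+\omega\mathcal Eh=2\operatorname{tr}(A_0JA_0^\top), \tag{10}$$
where $\Gamma=\sum_H(\mathcal L_H\Lambda)(A_0)H=A_0\nabla\Lambda(A_0)^\top$. Since $A_0/\rho$ is unitary, $\|\Gamma\|=\kappa$.

The function $\operatorname{Re}h$ attains its maximum over the ball at $A_0$. This has three consequences at that point.

- For Hermitian $H$, the curve $e^{isH}A_0$, $s\in\mathbb R$, stays in the ball. Hence $\operatorname{Re}\mathcal L_H^2h\ge0$.
- The curve $e^{-s(\Gamma+\kappa I)}A_0$, $s\ge0$, stays in the ball. Hence $\operatorname{Re}\mathcal L_\Gamma h\ge-\kappa\operatorname{Re}\mathcal Eh$.
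- The function $h$ is even and vanishes at zero. Schwarz's lemma gives $|h(zA_0)|\le\kappa|z|^2$ for $|z|\le1$. Hence $\operatorname{Re}\mathcal Eh\ge2\kappa$.

The right side of (10) has modulus at most $2\rho^2$. Therefore
$$\kappa(\omega-2\kappa)\le\rho^2\qquad\text{whenever }\kappa\le\omega/2.$$
For $\rho<\omega/\sqrt8$, this excludes $\kappa=\omega/4$. Since $\kappa$ is continuous and tends to zero with $\rho$, we have $\kappa<\omega/4$ for all $\rho<\min\{\rho_*,\omega/\sqrt8\}$.

For such $\rho$ and $\|A\|\le\rho$, Schwarz's lemma gives $|(\mathcal E\Lambda)(zA)|\le\ell\kappa|z|^2$. Integrating against $dz/z$ over $[0,1]$ yields $|\Lambda(A)|\le\ell\omega/8\le n^2$. Thus $f$ stays uniformly away from zero, which forces $\rho_*\ge\omega/\sqrt8$. Finally, $\omega/\sqrt8>n/6$ for $n\ge36$. ∎

Lemma 11 concerns arguments of rank at most $n/2$, whereas $N$ has full rank. The next lemma bridges the gap.

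**Lemma 12.** *There is a constant $C_0\ge1$ such that, for $1\le k\le\ell$,*
$$F_k=n^{2-2k}\sum_{\lambda\vdash k}a_\lambda\prod_i\frac{p_{\lambda_i}}n,\qquad\sum_{\lambda\vdash k}|a_\lambda|\le C_0^k.$$

*Proof:* Take $A=\operatorname{diag}(\sqrt{2t_1},\dots,\sqrt{2t_\ell})$ with complex $t_i$. By Lemma 10, the part of $\Lambda(A)$ of degree $2k$ is $F_k$ evaluated at $p_j=\sum_it_i^j$. Lemma 11 and Cauchy's estimate give
$$|F_k|\le n^2\big(72\max_i|t_i|/n^2\big)^k. \tag{11}$$

Now let $\pi_1,\dots,\pi_\ell$ be arbitrary complex numbers with $|\pi_j|\le n$, and put $P(z)=\exp(-\sum_{j\le\ell}\pi_jz^j/j)$. On $|z|\le1/2$ we have $2^{-n}\le|P|\le2^n$. The $j$-th Taylor coefficient of $P$ thus has modulus at most $2^{n+j}$.

On $|z|\le1/128$, the terms of degree above $\ell$ sum in modulus to at most $2^{n+1}64^{-n/2}<2^{-n}$. The Taylor polynomial of degree $\ell$ therefore has no zero there. It equals $\prod_{i\le\ell}(1-t_iz)$ for some $|t_i|\le128$. Comparing logarithms gives $\sum_it_i^j=\pi_j$ for $j\le\ell$.

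By (11), $F_k$ is bounded by $n^{2-2k}C^k$ on the whole polydisc $|p_j|\le n$. Cauchy's estimate on that polydisc gives $|a_\lambda|\le C^k$. There are at most $2^k$ partitions of $k$. ∎

### B. Propositions

Fix $\gamma=200C_0$. Let $\mathsf D^0_{ab}$ denote differentiation along $\Pi\operatorname{sym}(e_ae_b^\top)$, so that $\mathsf D=\mathsf D^0+(I/n)\operatorname{tr}\mathsf D$. On functions of $N\in\mathcal V$, define the matrix of operators
$$\mathsf M=I/n+\tau(N+\mathsf D^0).$$
Note that $\operatorname{tr}\mathsf M=1$. Proposition 13 shows that $\mathsf M^2$ nearly annihilates the weight law. Proposition 14 shows that this property suffices.

**Proposition 13.** *Let $1\le K\le\ell$. The density $\nu$ is log-concave, and its logarithm has oscillation at most $Cn^2$ on $\mathcal B$. There is a smooth, compactly supported probability density $q$ on $\mathcal V$ such that*
$$d_{\rm TV}(q,\nu)\le2e^{-n},\qquad\max_{b,c}\|(\mathsf M^2q)_{bc}\|_{L^1}\le C2^{-K}.$$

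*Proof:* For complex $z$, let $U_z(N)=\sum_{k\le K}z^kF_k(N/\tau)$. By Lemma 12,
$$U_z(N)=n^2\sum_{k\le K}(z/\gamma)^k\sum_{\lambda\vdash k}a_\lambda\prod_i\frac1n\operatorname{tr}(N/\sqrt n)^{\lambda_i}.$$
Consider directions of Frobenius norm at most one. On $\mathcal B$, the function $n^{-1}\operatorname{tr}(N/\sqrt n)^j$ and its first two derivatives are bounded by $10^j$, $j10^j/n$, and $j^210^j/n^2$, respectively. Since $\sum_kk^210^{-k}<1/2$, it follows that for $|z|\le2$,
$$|U_z|\le n^2/2,\qquad|\partial_HU_z|\le n/2,\qquad|\partial_H\partial_{H'}U_z|\le1/2. \tag{12}$$
In particular, $-\nabla^2\log\nu\succeq I/2$, and the oscillation bound holds.

The law $\nu$ is invariant under orthogonal conjugation. Its mean is thus a traceless multiple of $I$, which is zero. Apply Lemma 9(b) to $u^\top Nu$ for each $u$ in a $1/4$-net of the sphere with at most $9^n$ points. This gives
$$\nu(\|N\|>8\sqrt n)\le2\cdot9^ne^{-4n}\le2e^{-n}. \tag{13}$$

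Next, define
$$\Theta_z=e^{-U_z}\big(zI/n+\tau\mathsf D^0\big)^2e^{U_z}=\big(zI/n+\tau\mathsf D^0U_z\big)^2+\tau^2(\mathsf D^0)^2U_z.$$
This is a matrix polynomial in $z$. By (12), its entries are bounded by $C$ for $|z|\le2$ and $N\in\mathcal B$.

Put $P_z=\sum_{k\le K}z^kB_k$, and let $\equiv$ denote equality modulo $z^{K+1}$. By (3), $(\operatorname{tr}\mathsf D)P_z\equiv zP_z$. Hence
$$0=\mathsf D^2P_z\equiv(zI/n+\mathsf D^0)^2P_z.$$
Since $e^{U_z(N)}\equiv P_z(N/\tau)$, we get $\Theta_z\equiv0$. Schwarz's lemma now bounds the entries of $\Theta_1$ by $C2^{-K}$ on $\mathcal B$.

It remains to smooth the boundary. Convolve the indicator of $\{\|N\|\le9\sqrt n\}$ with a product of smooth bumps supported in $[-1/n,1/n]$, in orthonormal coordinates of $\mathcal V$. The resulting function $\chi$ takes values in $[0,1]$, equals one on $\{\|N\|\le8\sqrt n\}$, and is supported in the interior of $\mathcal B$. Its first two unit directional derivatives are bounded by $Cn^4$.

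Let $q\propto\chi\nu$. By (13), the normalizing constant is at least $1-2e^{-n}$, and $d_{\rm TV}(q,\nu)\le2e^{-n}$. For the standard Gaussian density $\phi$ on $\mathcal V$ and smooth $h$,
$$\mathsf M(\phi h)=\phi\,(I/n+\tau\mathsf D^0)h.$$
Thus $\mathsf M^2q$ equals $\Theta_1q$ plus terms that contain derivatives of $\chi$. By (12), their entries are bounded by $Cn^5\nu\,\mathbf 1\{\|N\|>8\sqrt n\}$. Each entry of $\mathsf M^2q$ therefore has $L^1$ norm at most $C(2^{-K}+n^5e^{-n})\le C2^{-K}$. ∎

**Proposition 14.** *Let $q$ be a smooth, compactly supported probability density on $\mathcal V$ with $\max_{b,c}\|(\mathsf M^2q)_{bc}\|_{L^1}\le\delta$. Suppose Assumption 1 holds and (5) holds for some $p\ge2$. If Step 3 of Algorithm 1 uses $N\sim q$, then*
$$d_{\rm TV}\big(y,\mathcal N(\mathcal A(\Sigma),\sigma^2I)\big)\le n^5\delta+2^{-p}.$$

*Proof:* Suppose first that $\gamma\|\mathcal T_X\|<\sigma$. Let $k[q](\cdot\mid X)$ be the conditional density of (2). It is linear in $q$, and we use the same notation when $q$ is signed.

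For $\xi\in\mathbb R^m$, put $\Xi=\mathcal A^*\xi$. Then
$$\int e^{i\langle\xi,y\rangle}k[q](y\mid X)\,dy=e^{-\sigma^2\|\xi\|^2/2}\,\beta[q](X^\top\Xi X), \tag{14}$$
where
$$\beta[q](T)=\exp\Big(\frac in\operatorname{tr}T+\frac{\tau^2}2\|\Pi T\|_{\rm F}^2\Big)\int_{\mathcal V}e^{i\tau\langle T,N\rangle}q(N)\,dN.$$
Integration by parts in $N$ gives $\mathsf D_{ab}\beta[q]=i\beta[\mathsf M_{ab}q]$. With $Q=\mathsf M^2q$, it follows that
$$(\operatorname{tr}\mathsf D)\beta[q]=i\beta[q],\qquad\mathsf D^2\beta[q]=-\beta[Q]. \tag{15}$$

Write $\Sigma=\sum_lu_lu_l^\top$. Let $X_t$ have independent Brownian columns with covariance $t\Sigma$, so that $X_1$ has the law of the data. Its generator is $\mathcal G=\frac12\sum_{l,a}\partial^2_{u_le_a^\top}$.

Put $\alpha_{lb}=\mathcal A(\operatorname{sym}(u_lx_b^\top))$, so that $(X^\top\Xi u_l)_b=\langle\xi,\alpha_{lb}\rangle$. Apply (6) and (15) to (14), and invert the Fourier transform. This gives
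$$\mathcal Gk[q]=-\partial_{\mathcal A(\Sigma)}k[q]+2\sum_{l,b,c}\partial_{\alpha_{lb}}\partial_{\alpha_{lc}}k[Q_{bc}], \tag{16}$$
where the derivatives on the right act on $y$. Differentiation under the Fourier integral is justified by Gaussian decay, which is locally uniform in $X$.

Let $h:\mathbb R^m\to[0,1]$ be smooth and compactly supported, and define
$$\Phi(t,X)=\int h(y)\,k[q](y+t\mathcal A(\Sigma)\mid X)\,dy\in[0,1].$$
In $(\partial_t+\mathcal G)\Phi$, the first term of (16) cancels.

If $\gamma\|\mathcal T_X\|\le\sigma/2$, the Gaussian term in (2) has covariance at least $3\sigma^2I/4$. The derivative $\partial_\alpha\partial_{\alpha'}$ of its density then has $L^1$ norm at most $8\|\alpha\|\|\alpha'\|/(3\sigma^2)$. The function $k[Q_{bc}]$ is the convolution of this density with a signed measure of total mass at most $\delta$ in absolute value. By Cauchy–Schwarz,
$$|(\partial_t+\mathcal G)\Phi|\le\frac{16n\delta}{3\sigma^2}\sum_{l,b}\|\alpha_{lb}\|^2. \tag{17}$$
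At $X=X_t$ with $t\le1$, we have for each $b$
$$\sum_l\mathbb E\|\alpha_{lb}\|^2=t\,\mathbb E\|\mathcal A(\operatorname{sym}(x_1x_2^\top))\|^2\le n^3\,\mathbb E\|\mathcal T_{X_1}\|^2\le n^3\sigma^2/16,$$
where $x_1,x_2$ are columns of $X_1$. The right side of (17) thus has expectation at most $n^5\delta$.

Let $\vartheta$ be the first time at which $\gamma\|\mathcal T_{X_t}\|$ reaches $\sigma/2$. Itô's formula, with localization and the boundedness of $\Phi$, yields
$$\big|\mathbb E\Phi(\vartheta\wedge1,X_{\vartheta\wedge1})-\Phi(0,0)\big|\le n^5\delta.$$
The drift of $X_tMX_t^\top$ is $(\operatorname{tr}M)\Sigma$, which vanishes for $M\in\mathcal V$. Hence $\mathcal T_{X_t}$ is a martingale. Doob's inequality and (5) give $\mathbb P(\vartheta\le1)\le2^{-p}$.

Finally, $\Phi(0,0)=\mathbb Eh(\sigma g)$, and $\Phi(1,X_1)=\mathbb E[h(y-\mathcal A(\Sigma))\mid X_1]$ on $\{\vartheta>1\}$. Therefore
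$$|\mathbb Eh(y-\mathcal A(\Sigma))-\mathbb Eh(\sigma g)|\le n^5\delta+2^{-p}.$$
Taking the supremum over $h$ completes the proof. ∎

### C. Proof of Theorem 4

*Proof:* Choose $C_2$ so that Proposition 13 gives $n^5\delta\le\varepsilon/4$. Then choose $C_1$ so that $n\ge36$, $K\le\ell$, and $2e^{-n}\le\varepsilon/4$. With $N\sim q$, Proposition 14 bounds the error by $\varepsilon/2$. The law of the sampled weight is within $\varepsilon/2$ of $q$, so the total error is at most $\varepsilon$. The running time follows from Lemma 10, Proposition 13, and Lemma 9(d). ∎

### D. Proof of Theorem 5

*Proof:* (i) We have $\|\mathcal T_X\|\le\|X\|^2/n^{3/2}$. Since $p\le n$, Lemma 9(a) gives
$$(\mathbb E\|X\|^{2p})^{1/p}\le C(n\|\Sigma\|+\operatorname{tr}\Sigma).$$
Thus (5) holds for a suitable $C_3$.

(ii) Lemma 9(a) gives the upper bound on $\hat\sigma$. Let $u$ be a leading unit eigenvector of $\Sigma$. Since $S'$ has rank at most $n$,
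$$\|S'\|\ge\max\{u^\top S'u,\ \operatorname{tr}S'/n\}.$$
Both $u^\top S'u$ and $\operatorname{tr}S'$ are averages of $n$ i.i.d. nonnegative variables $V$ with $\mathbb EV^2\le3(\mathbb EV)^2$. The inequality $e^{-x}\le1-x+x^2/2$ and Chernoff's bound show that each is at least half its mean, except with probability $e^{-n/24}$. For large $C_1$, we get $\hat\sigma\ge C_3\sigma_0$ with probability at least $1-\varepsilon$. Apply (i) conditionally on $S'$. ∎

### E. Proof of Theorem 6

*Proof:* Fix a map with noise level $\sigma$ and error at most $\varepsilon$. Compare $\Sigma_0=\mu e_1e_1^\top$ with $(1-1/(4\sqrt n))\Sigma_0$. By Pinsker's inequality, the two sample laws are within total variation $1/8$. The two target laws are therefore within $1/8+2\varepsilon<1/2$, which forces
$$\sigma\ge c\mu/\sqrt n. \tag{18}$$
This proves both parts when $R\le8n$.

Assume $R>8n$. Restrict to matrices supported on the leading $R\times R$ block, and rescale so that $\mu=4/3$. The map is then valid at every $I+\Delta$ with $\Delta\in\mathbb S^R$ and $\|\Delta\|\le1/3$. Write $\mathbb E_\Delta$ for the corresponding expectation, and put $P=XX^\top$.

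(i) Let $\theta=\sqrt{\varepsilon/n}$ and $\Delta=\theta(e_ie_j^\top+e_je_i^\top)$ with $i\ne j$. The likelihood ratio against $\Delta=0$ has second moment $(1-\theta^2)^{-n}$. Its squared $L^2$ distance from $1+\theta P_{ij}$ is therefore
$$(1-\theta^2)^{-n}-1-n\theta^2\le C\varepsilon^2.$$
Put $V_{ij}=\operatorname{sign}(Y_{ij})$ and $V_{ii}=0$. By (18), $\theta/\sigma\le C$, so
$$c\theta/\sigma-4\varepsilon\le\mathbb E_\Delta V_{ij}-\mathbb E_0V_{ij}\le\theta\,\mathbb E_0V_{ij}P_{ij}+C\varepsilon. \tag{19}$$

Under $\Delta=0$, couple $V$ with a symmetric matrix $V'$ of independent uniform signs and zero diagonal, so that $\mathbb P(V\ne V')\le\varepsilon$. We have $\mathbb E\|V'\|^2\le CR$ [18], and $\mathbb E_0P_{ij}^2=n$ for $i\ne j$. Cauchy–Schwarz gives
$$\mathbb E_0\langle V,P\rangle\le\mathbb E[\|V'\|\operatorname{tr}P]+2R^2\sqrt{n\varepsilon}\le CnR^{3/2}+2R^2\sqrt{n\varepsilon}.$$
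Averaging (19) over $i\ne j$ yields $1/\sigma\le C(n/\sqrt R+\sqrt{n\varepsilon})$. This proves (i).

(ii) We may assume $\sigma\le R$. Let
$$D=(Y-I)\,\mathbf 1\{\|Y-I\|_{\rm F}\le\varepsilon^{-1/20}\}.$$
For a monomial $h$ of degree one or two in the matrix entries, define
$$e(\Delta)=\mathbb E_\Delta h(D)-\mathbb Eh(\Delta+\sigma W).$$
Since $|h(D)|\le\varepsilon^{-1/10}$,
$$|e(\Delta)|\le2\varepsilon^{9/10}+\varepsilon\,\mathbb E\|\Delta+\sigma W\|_{\rm F}^{22}\le R^C\varepsilon^{9/10}.$$

For $\|\Delta\|\le1/3$, third derivatives of the density of $X$ with respect to $\Delta$, in unit directions, have $L^1$ norm at most $(CnR)^3\le R^C$. The second term of $e$ is at most quadratic in $\Delta$. Hence third derivatives of $e$ are bounded by $R^C\varepsilon^{-1/10}$. Finite differences with step $\varepsilon^{1/3}$ show that all derivatives of $e$ of order at most two are bounded at zero by $R^C\varepsilon^{1/5}$.

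Let $\partial_{ij}$ denote differentiation in $\Delta$ along $\operatorname{sym}(e_ie_j^\top)$, and let colons denote Wick products. The heat equation gives, at $\Delta=0$,
$$2\partial_{ij}\mathbb E_\Delta h(D)=\mathbb E_0[{:}P_{ij}{:}\,h(D)],\qquad4\partial_{ij}\partial_{kl}\mathbb E_\Delta h(D)=\mathbb E_0[{:}P_{ij}P_{kl}{:}\,h(D)].$$
By Wick's formula, $P_{ij}={:}P_{ij}{:}+n\delta_{ij}$ and
$$P_{ij}P_{kl}={:}P_{ij}P_{kl}{:}+J_{ijkl}+n^2\delta_{ij}\delta_{kl}+n(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$
Here $J_{ijkl}$ is a combination of six terms ${:}P_{ab}{:}$ with coefficients at most $n$.

We use these identities to compute $\mathbb E_0\operatorname{tr}(PD)$ and $\mathbb E_0\operatorname{tr}(PDPD)$. For large $C_4$, replacing the moments of $D$ by those of $\Delta+\sigma W$ changes each by at most one. After this replacement the terms $J_{ijkl}$ contribute nothing, because second moments of $\Delta+\sigma W$ have zero first derivative at $\Delta=0$. Also
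$$2\sum_{i,j}\partial_{ij}\Delta_{ij}=R(R+1),\qquad4\sum_{i,j,k,l}\partial_{ij}\partial_{kl}(\Delta_{jk}\Delta_{li})=2R(R+1)^2.$$
We obtain $\mathbb E_0\operatorname{tr}(PD)\ge R^2$ and
$$\mathbb E_0\operatorname{tr}(PDPD)\le\sigma^2\Big(\frac{n(n+1)R(R+1)}2+nR\Big)+2R(R+1)^2+1\le3n^2R^2\sigma^2+4R^3.$$

The matrix $X^\top DX$ has size $n\times n$, so
$$\operatorname{tr}(PDPD)=\|X^\top DX\|_{\rm F}^2\ge(\operatorname{tr}(PD))^2/n.$$
By Jensen's inequality, $3n^2R^2\sigma^2+4R^3\ge R^4/n$. Since $R>8n$, this gives $\sigma^2\ge R^2/(6n^3)$. ∎

### F. Proof of Corollary 7

*Proof:* Write the first $n$ samples as $X'=BF+E$. Here $L=BB^\top$, $F$ is a standard Gaussian $r\times n$ matrix, and $E$ has i.i.d. $\mathcal N(0,\Psi)$ columns. Let $(\phi_i,\xi_i)$ be the eigenpairs of $X'X'^\top/n$ in decreasing order. Set
$$H=I-\sum_{i\le r}\Big(1-\min\{1,\sqrt{\psi/\phi_i}\}\Big)\xi_i\xi_i^\top,$$
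where the minimum is one if $\phi_i=0$. Then $0\prec H\preceq I$ and $\operatorname{rank}(H-I)\le r$. Part (i) follows from
$$H\Sigma H-\Psi=HLH+(H-I)\Psi H+\Psi(H-I).$$

By Lemma 9(a), with probability at least $1-\varepsilon$ we have $\|E\|^2\le Cn\psi$, and the $r$-th singular value of $F$ is at least $\sqrt n/2$. The $(r+1)$-st singular value of $X'$ is at most $\|E\|$, so $\|HX'\|^2\le Cn\psi$ on this event. It follows that
$$\|HB\|\le2(\|HX'\|+\|E\|)/\sqrt n\le C\sqrt\psi.$$
Hence $\|H\Sigma H\|\le C\psi$ and $\operatorname{tr}(H\Sigma H)\le\operatorname{tr}\Psi+Cr\psi\le Cn\psi$. Multiply the other $n$ samples by $H$, and apply Theorem 5(i) conditionally on $X'$. ∎

### G. Proof of Corollary 8

*Proof:* Scale so that $\|\Sigma\|=1$. For $k=(i,j)\in\Omega$, put $A_k=\Sigma^{1/2}\operatorname{sym}(e_ie_j^\top)\Sigma^{1/2}$. Then
$$\sum_k\|A_k\|_{\rm F}^2\le m,\qquad\Big\|\sum_kA_k^2\Big\|\le b,\qquad\Big\|\sum_k\xi_kA_k\Big\|_{\rm F}\le\|\xi\|. \tag{20}$$

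The map $\mathcal T_X$ is a centered quadratic form $Q(X,X)$, with $Q$ symmetric and bilinear. For an independent copy $X'$, it equals $\mathbb E_{X'}Q(X+X',X-X')$. The pair $(X+X',X-X')$ has the law of $\sqrt2(X,X')$. By Jensen's inequality, the $L^p$ norm of $\|\mathcal T_X\|$ is at most $2n^{-3/2}$ times that of $\|\Gamma\|$, where $\Gamma$ is the $m\times n^2$ matrix
$$\Gamma_{k,(a,a')}=\sum_{i,j}(A_k)_{ij}G_{ia}G'_{ja'}$$
and $G,G'$ are independent standard Gaussian matrices.

Apply Lemma 9(c) to $G$ and then to $G'$, with exponent $p'=p+\log(nd)$. This produces four deterministic matrices, according to whether each of the indices $(i,a)$ and $(j,a')$ is appended to the rows or to the columns. By (20), their operator norms are at most $\sqrt m$ when both go to the rows, $n$ when both go to the columns, and $\sqrt{nb}$ in the two mixed cases.

Their ranks are at most $(nd)^4$, so their $S_{p'}$ norms exceed their operator norms by at most a constant factor. Therefore
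$$(\mathbb E\|\mathcal T_X\|^p)^{1/p}\le Cp'n^{-3/2}\big(n+\sqrt{nb}+\sqrt m\big),$$
and Theorem 4 applies. ∎
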